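# The Slowest Explanation of a Video Is the True One

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical models of video assume that actions change more slowly than appearance, but their identifiability guarantees come from other assumptions. We prove that slowness itself suffices. Suppose that each of $K$ actions drives the visual state by its own transition density, and that every action lasts a minimum number of frames. Among all hierarchical models that reproduce the distribution of the video, the true model is then the unique one, up to renaming, with the fewest expected action changes. Competing models may use a continuum of actions with arbitrary durations. All transition densities are assumed continuous and bounded above and below. No rank condition, parametric form, or Markov assumption on the actions is needed. The required duration is polynomial in $K$, the density bound and the inverse separation of the actions, and is independent of the video length. Consequently, transcripts determine the same frame-level posterior as full supervision. We also prove stability under misspecification and show that a minimum duration is necessary.

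## 1. Introduction

Weakly-supervised action segmentation learns frame labels from transcripts, which list the actions of a video in order but give no times. The HAL model of Huang et al. [1] treats this task with two latent levels: a slow action variable drives fast visual variables. A penalty keeps the learned action slow, on the premise that slowness separates actions from appearance. This premise goes back to trace learning and slow feature analysis [2, 3].

The theory in [1] leaves the premise open. It rests on injective operators and uses neither the penalty nor a minimum duration. It also assumes that $p(x_t\mid v_t,c_t)$ distinguishes all pairs of a visual state $v_t$ and an action $c_t$. Under the mixing equation $x_t=g(v_t)$, this fails as soon as one visual state is compatible with two actions.

When the frames do not determine the action, one distribution of videos has many explanations. A learner can blur a boundary, or split an action into a cloud of similar ones. It can also replace a long, weak change by occasional brief, strong ones, which may *reduce* the expected number of changes. It is therefore not clear that the slowest explanation should be correct.

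We show that it is exactly correct once actions last long enough.

- Minimizing the expected number of changes recovers the actions, their visual dynamics, and the joint law of the video and all its boundaries (Theorem 1).
- With transcripts, the same rule recovers the fully supervised posterior (Corollary 1).
- Short segments, continuous variation within an action, and imperfect fit cause controlled errors (Theorem 2).
- Exact recovery can fail if durations are long only on average, or if the penalty measures the size of changes rather than their number (Proposition 1).

## 2. Related Works

### 2.1 Weakly-Supervised Action Segmentation

Transcript-based methods align labels to frames by temporal classification [4], Viterbi decoding [5] or boundary selection [6]. HAL [1] adds a latent hierarchy to the last of these. We ask when the distribution of videos and transcripts determines the correct alignment.

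### 2.2 Causal Representation Learning

Spectral arguments identify latent variables when certain conditional operators are injective [7, 8]. CHiLD [9] and HAL apply them to hierarchies. Finite hidden Markov models are identifiable under rank conditions [10, 11], and distinct emissions suffice if the transition matrix has full rank [12].

For autoregressive switching models, Balsells-Rodas et al. [13, 14] allow arbitrary regime sequences. They compare finite mixtures from linearly independent families, such as Gaussians with analytic moments. Hulsman et al. [15] treat exponential families. CtrlNS [16] minimizes the sparsity of transition Jacobians and assumes that two adjacent frames determine the regime. SlowVAE [17] identifies independent sources with sparse increments, which are functions of the current frame.

Our proof borrows several ideas. Certificates for exact recovery under a separation condition come from super-resolution and sparse mixture estimation [18, 19], as does making a certificate's derivative vanish at the truth [20]. Repeated observations replace linear independence in the grouped-sample mixtures of [21]. Majority voting to suppress first-order errors is due to von Neumann [22].

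## 3. Preliminaries

### 3.1 Data Generation Process

As in [1], let $x_t=g(v_t)$ with $g$ invertible, and let $v_t=f(v_{t-1},c_t,\epsilon_t)$ with independent noise. Each action $c$ then defines a transition kernel $k_c$ on frames. We work directly with these kernels, so $f$ and $g$ may be unknown.

Frames lie in a Polish space $\mathcal X$ with a probability measure $\mu$ of full support. All densities and integrals refer to $\mu$. For $B\ge2$, put

$$\mathcal K_B=\Big\{k:\mathcal X^2\to[1/B,B]\ \text{continuous}:\ \int k(x,y)\,dy=1\text{ for all }x\Big\}.$$

A **model** consists of a standard Borel action space, a jointly measurable family of kernels $k_c$, and an arbitrary joint law of $(x_0,c_{1:T})$. Put $\theta_t=k_{c_t}$. Given $x_0$ and the actions, the remaining frames have the law $P_{x_0,\theta}$ with density

$$\prod_{t=1}^T\theta_t(x_{t-1},x_t).$$

A sequence has a **switch** at $\tau$ if its entries at $\tau$ and $\tau+1$ differ. We write $S$ for the number of switches. A **segment** is a maximal constant stretch, including the first and the last.

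### 3.2 Problem Statement

Let $P$ be the true model, whose actions we identify with their kernels. Let $Q$ be a learned model with actions $\hat c_t$.

**Definition 1 (Identification of Latent Actions).** $Q$ *identifies the actions* if $(x_{0:T},k_{\hat c_1},\dots,k_{\hat c_T})$ has the same law under $Q$ as $(x_{0:T},c_{1:T})$ has under $P$.

If distinct learned actions have distinct kernels, then $\hat c\mapsto k_{\hat c}$ is the invertible map required for block-wise identifiability. The definition compares joint laws because actions need not be functions of the video.

## 4. Approach

### 4.1 The Slowest Explanation

We study the rule

$$\text{minimize }\ \mathbb E_Q\,S(\hat c_{1:T})\quad\text{subject to}\quad Q(x_{0:T})=P(x_{0:T}).\tag{1}$$

The minimum is over all models with kernels in $\mathcal K_B$. The learner is not told the number of actions, their dynamics or their durations.

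### 4.2 Comparison with Existing Methods

The switching-model results above choose a class in which the distribution of the observations has one explanation. Our class generally contains infinitely many, and slowness selects among them. Unlike [16], every action is compatible with every video. Unlike [21], the groups are unknown and the frames within a group are dependent.

## 5. Theoretical Analysis

We use the following assumptions.

- **A1 (Bounded, Positive and Continuous Density).** All true and learned kernels lie in $\mathcal K_B$.
- **A2 (Distinct Actions).** The true actions lie in a set $\mathcal A\subset\mathcal K_B$ of size $K\ge2$, and $\|a-b\|_2\ge\Delta$ for distinct $a,b\in\mathcal A$, where $0<\Delta\le1$.
- **A3 (Minimum Duration).** Almost surely, every true segment has length at least $L_0$.

Every finite set of distinct kernels satisfies A2 for some $\Delta$.

**Definition 2 (Defect).** For $\theta\in\mathcal K_B^T$, the *label* $\ell_t$ is the element of $\mathcal A$ nearest to $\theta_t$ in $L^2$, with a fixed rule for ties. Put $d_t=\|\theta_t-\ell_t\|_2$. A switch of $\theta$ is *$m$-clean* if it changes the label and both adjacent segments have length at least $m$. With $N_m$ the number of other switches, the *defect* is

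$$U_m(\theta)=N_m(\theta)+\sum_t d_t^2 .$$

### 5.1 Identifiability of the Number of Changes

**Lemma 1 (Counting Certificate).** Let $\mathcal A$ be as in A2. There are $m\le L_0$ and $C_0$, each at most $(BK/\Delta)^\kappa$ for an absolute constant $\kappa$, with the following property. For every $T\ge L_0$ there is a functional $\Lambda$ of the law of the video, linear under mixtures, such that for all $x_0$ and all $\theta\in\mathcal K_B^T$,

$$S(\theta)-C_0\,U_{L_0}(\theta)\ \le\ \Lambda(P_{x_0,\theta})\ \le\ S(\theta)-U_m(\theta)/C_0.\tag{2}$$

**Intuition and Proof Sketch.** Count the times $t$ with $\ell_t\ne\ell_{t+r}$ and divide by $r$. A well-separated switch contributes one. Closely spaced switches contribute less than their number, by a fixed fraction. We estimate this count from the frames with total error proportional to the defect, and division by a large $r$ makes that error smaller than the loss.

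Two points need care. First, the estimates must be exact to first order in $\theta_t-\ell_t$, even at a boundary. Visual memory leaves a residual error, which we move forward in time and halve repeatedly. Second, we must detect kernels outside $\mathcal A$. We do so by evaluating the density on paths that repeat a loop, which produces squares.

### 5.2 Identifiability of Latent Action Variables

**Theorem 1 (The Slowest Explanation Is the True One).** Assume A1–A3 with $L_0$ from Lemma 1. If $Q$ and $P$ give the video the same law, then

$$\mathbb E_Q\,S(\hat c_{1:T})\ \ge\ \mathbb E_P\,S(c_{1:T}).$$

If equality holds, then $Q$ identifies the actions, and almost surely $\hat c_t$ switches exactly when its kernel does. Thus $P$ solves (1), and every solution identifies the actions.

Now give each true action a category $y(c)$, and suppose that consecutive segments have different categories. The transcript $A$ lists the categories of the segments. A learned model with classifier $\hat y$ produces a transcript $\hat A$ by collapsing repeats in $\hat y(\hat c_1),\dots,\hat y(\hat c_T)$.

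**Corollary 1 (Transcripts Determine the Supervised Posterior).** Assume A1–A3. Let $(Q,\hat y)$ minimize $\mathbb E_QS$ subject to $(x_{0:T},\hat A)$ having the law of $(x_{0:T},A)$. Then the learned and true frame-level categories have the same conditional law given the video.

### 5.3 Stability of the Identification

In the next result, $\mathcal A$ is only a set of $K$ prototypes separated by $\Delta$. The true actions may form a continuum, and some may be brief.

**Theorem 2 (Stability).** Fix a look-ahead $j\ge0$. There are $L_0$ and $C$, at most an absolute power of $(j+1)BK/\Delta$, such that the following holds for $T\ge L_0$ and all models $P,Q$ satisfying A1.

Let $\gamma=(\mathbb E_QS-\mathbb E_PS)_+$. Let $\varepsilon$ be the total variation distance between the two laws of the video, plus the largest uniform distance between their densities on at most $L_0$ consecutive frames of $x_{1:T}$. Then

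$$\sum_{t=L_0}^{T-L_0}\mathrm{TV}\big(P(x_{0:t+j},\ell_t),\,Q(x_{0:t+j},\ell_t)\big)\ \le\ C\,\big(\mathbb E_PU_{L_0}+\gamma+T\varepsilon\big).$$

When the right side is small relative to $T$, every segmenter with look-ahead $j$ has nearly the same accuracy on these frames against the learned and true labels. Variation within an action enters only through its square.

## 6. Summary

Under A1–A3, fitting the video and minimizing the number of action changes identifies the latent actions exactly, and transcripts then name them. The required duration is at most polynomial in $BK/\Delta$ and, in the worst case, at least of order $1/\Delta$. We have not determined the optimal exponent or given an efficient algorithm for (1).

# Supplementary Material

## 7. Proof

### 7.1 Useful Lemmas

Fix $x_0$ and $\theta\in\mathcal K_B^T$, and write $\mathbb E$ for expectation under $P_{x_0,\theta}$. *Step $i$* is the move from $x_{i-1}$ to $x_i$. The expectation $\mathbb E_\ell[\,\cdot\mid x_{0:s}]$ continues the video after time $s$ with the kernels $\ell_i$. Put $h_i=\theta_i/\ell_i-1$, so that

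$$|h_i|\le B^2,\qquad\int\ell_i(y,z)h_i(y,z)\,dz=0.$$

Inside an expectation, $h_i$ means $h_i(x_{i-1},x_i)$. Brackets $\langle\cdot,\cdot\rangle$ denote the inner product of $L^2(\mu\otimes\mu)$.

Let $\rho=1-1/B$. Every kernel is at least $1/B$, so it contracts by $\rho$ both the oscillation of a function and the $L^1$ norm of a mean-zero signed density.

We will choose integers $w\ge5$, $m\ge200w$ and $r\ge4m$, in this order. The letter $C$ denotes numbers bounded by an absolute power of $BKw/\Delta$. They never depend on $T$, $x_0$, $\theta$ or $r$.

A *statistic* is a bounded measurable function of the frames that does not depend on $\theta$. A statistic on the block $[p,q]$ **reads** $\lambda$ if its conditional mean given $(x_p,x_q)$, under the kernels $\ell_i$, is identically $\lambda$. By the Markov property, it can then be replaced by $\lambda$ in the $\mathbb E_\ell$-expectation of any product whose other factors do not involve $x_{p+1},\dots,x_{q-1}$.

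**Lemma 2 (Gates).** If $w\ge16B^2\Delta^{-2}\log(4KB^2)+3$, there are statistics $\Phi_a$, $a\in\mathcal A$, on $w$ steps such that $|\Phi_a|\le2$, $\sum_a\Phi_a=1$, and $\Phi_a$ reads $\mathbf 1\{a=c\}$ when all its steps have label $c$.

*Proof.* For $a\ne c$,
$$\int\sqrt{ac}\,(y,z)\,dz\le1-\frac1{8B}\int(a-c)^2(y,z)\,dz .$$
Since $\sqrt{ac}\ge1/B$, two steps of the kernel $\sqrt{ac}$ have mass at most $1-\Delta^2/(8B^2)$.

Let $\hat a$ maximize the likelihood of the block over $\mathcal A$. Conditionally on any pair of endpoints, its error probability under $c$ is at most
$$KB^2\big(1-\Delta^2/(8B^2)\big)^{\lfloor(w-1)/2\rfloor}\le1/4 .$$
The stochastic matrix $\Gamma_{ca}=\Pr_c(\hat a=a\mid\text{endpoints})$ therefore satisfies $\|\Gamma-I\|_\infty\le1/2$. Take $\Phi_a=(\Gamma^{-1})_{\hat a a}$. ∎

We write $\Phi_a[p]$ for this gate placed on $[p,p+w]$.

**Locators.** For $a\ne b$ put $\chi=\iint(a-b)^2/b\ge\Delta^2/B$ and

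$$\psi_{ab}(t)=\frac{(a/b)(x_{t-1},x_t)-1}{\chi\;a(x_{t-2},x_{t-1})},\qquad J_{ab}(\tau)=\psi_{ab}(\tau)-\psi_{ab}(\tau+1).$$

Given $x_{0:t-2}$, the mean of $\psi_{ab}(t)$ is $0$ if step $t$ uses $b$. It is $1$ if steps $t-1$ and $t$ use $a$. Hence, when steps $\tau-1,\tau,\tau+1$ use $bbb$, $abb$, $aab$ or $aaa$, the conditional mean of $J_{ab}(\tau)$ is $0,0,1$ or $0$, respectively.

**Lemma 3 (Cycles Determine a Perturbation).** Put
$$\bar h(y,z)=\int\big[h(x,y)+h(y,z)+h(z,x)\big]\,dx .$$
For $k\in\mathcal K_B$ there is a linear map $G\mapsto G^\sharp$ on bounded functions with $\iint G^\sharp=0$ and $\|G^\sharp\|_p\le B^{O(1)}\|G\|_p$ for $p=2,\infty$. It satisfies $\langle G^\sharp,\bar h\rangle=\langle G,h\rangle$ for every bounded $h$ with $\int k(y,z)h(y,z)\,dz\equiv0$.

*Proof.* Let $G_1(y)=\int G(y,z)\,dz$ and $G_2(z)=\int G(y,z)\,dy$. Let $\pi$ be the stationary density of $k$, and let $k$ act on densities from the right. Define
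$$\nu=\sum_{i\ge0}(G_2-G_1)k^i-\Big(\iint G\Big)\pi .$$
For $i\ge1$, the $i$-th term is bounded by $2B\rho^{i-1}\|G\|_1$.

Since $\nu-\nu k=G_2-G_1$, both marginals of $\tilde G(y,z)=G(y,z)+\nu(y)k(y,z)$ equal one function $q$, and $\int q=0$. Set
$$G^\sharp(y,z)=\tilde G(y,z)-\tfrac12\big(q(y)+q(z)\big).$$
Both marginals of $G^\sharp$ equal $q/2$, so $\langle G^\sharp,\bar h\rangle=\langle\tilde G,h\rangle=\langle G,h\rangle$. ∎

**Probes.** Using Lemma 3 with $k=a$, define on $[p,p+5]$

$$\Psi_{a,G}[p]=G^\sharp(x_{p+2},x_{p+3})\Big/\prod_{i=p+1}^{p+5}a(x_{i-1},x_i).$$

Suppose these five steps lie in one segment with label $a$ and perturbation $h$. The denominator cancels the path density. So the probe reads $0$, and

$$\mathbb E_\ell\Big[\Psi_{a,G}[p]\sum_{i=p+1}^{p+5}h_i\ \Big|\ x_{0:p}\Big]=\langle G^\sharp,\bar h\rangle=\langle G,h\rangle.\tag{3}$$

**Lemma 4 (Linearization).** Let $s\ge2$ and $n\le30w$. Let $f$ be a function of $x_{0:s+n}$ with $|f|\le1$, and put
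$$\mathsf Lf=\mathbb E_\ell\Big[f\Big(1+\sum_{i=s+1}^{s+n}h_i\Big)\,\Big|\,x_{0:s}\Big].$$
There are functions $G_i$ on $\mathcal X^2$, bounded by $B^2$ and determined by $f$, $x_{0:s-1}$ and $\ell_{s:s+n}$, with the following property. The conditional means given $x_{0:s-1}$ of

$$f,\qquad\mathsf Lf,\qquad\mathbb E_\ell[f\mid x_{0:s}]+\sum_{i=s+1}^{s+n}\langle G_i,h_i\rangle\tag{4}$$

differ in $L^1(P_{x_0,\theta})$ by at most $C\sum_{i=s}^{s+n}d_i^2$.

*Proof.* The likelihood ratio of $\theta$ to $\ell$ on these steps is
$$\prod_i(1+h_i)=1+\sum_ih_i+\sum_{i<i'}h_ih_{i'}\prod_{k<i}(1+h_k).$$
Every frame after $x_0$ has conditional density at most $B$. By Cauchy–Schwarz, the term $(i,i')$ therefore contributes at most $B^2d_id_{i'}$ in $L^1$. This compares $f$ with $\mathsf Lf$.

Define $G_i$ by $\langle G_i,h\rangle=\mathbb E_\ell[f\,h(x_{i-1},x_i)\mid x_{0:s-1}]$. The pair $(x_{i-1},x_i)$ has conditional density at most $B^2$, so $|G_i|\le B^2$. The last two conditional means in (4) differ by $\sum_i\mathbb E_\ell[fh_sh_i\mid x_{0:s-1}]$, which is bounded as before. ∎

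We will use the following rule for products of statistics on non-overlapping blocks after time $s$. The factors may depend on $x_{0:s}$ as a parameter.

**(Z)** If a factor reads $0$, then only the terms $h_i$ with step $i$ in its block contribute to $\mathsf L$. If two factors read $0$, then $\mathsf L$ vanishes.

### 7.2 Estimation of Labels

Write $N=N_m$ and $U=U_m$, and say *clean* for $m$-clean. Define the local defect

$$\beta_t=\sum_i2^{-|i-t|/(24w)}\big(d_i^2+\mathbf 1\{\text{unclean switch at }i\}\big).$$

Then $\sum_t\beta_t\le CU$ and $\beta_{t'}\le2^{|t-t'|/(24w)}\beta_t$. For random variables that may depend on $\theta$, write $Y\approx_tY'$ if, for all $x_0$ and $\theta$,

$$\mathbb E\,\big|\mathbb E[Y-Y'\mid x_{0:t-10w}]\big|\le C\beta_t .$$

Call $t$ *regular* if no unclean switch lies within $50w$ of it. At most one switch then lies in that range, and it changes the label. If $t$ is not regular, then $\beta_t\ge1/8$. So for variables bounded by $C$, it suffices to check $\approx_t$ when $t$ is regular.

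For $a\ne b$ let $\mathbf 1_{\tau ab}=\mathbf 1\{\ell_\tau=a,\ \ell_{\tau+1}=b\}$. A **boundary term** at $\tau$ is an expression

$$F=\sum_{a\ne b}\mathbf 1_{\tau ab}\big(e_{ab}+\langle G^-_{ab},h_\tau\rangle+\langle G^+_{ab},h_{\tau+1}\rangle\big).$$

Its coefficients $e_{ab},G^\pm_{ab}$ may depend on $x_{0:\tau-9w}$ but not on $\theta$. Its *size* is their largest supremum norm.

**Lemma 5 (Moving a Boundary Term Forward).** Suppose $w$ exceeds a suitable absolute power of $BK/\Delta$. Let $F$ be a boundary term of size at most $1$ at $\tau\ge20w$. Then
$$F\approx_\tau f+\sum_{\tau<\tau'<\tau+12w}F_{\tau'},$$
where $f$ is a statistic of the frames up to time $\tau+14w$, $|f|\le C$, and the $F_{\tau'}$ are boundary terms of total size at most $1/2$.

*Proof.* Assume $\tau$ is regular. If $\tau>T-14w$, there is no switch at $\tau$, and we take the right side to be zero. Otherwise we linearize at $s=\tau-9w$. Define

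$$\delta_{\tau ab}=\Phi_a[\tau-3w]\,\Phi_a[\tau-2w]\;J_{ab}(\tau)\;\Phi_b[\tau+4w]\,\Phi_b[\tau+5w],$$
$$\delta^-_{\tau ab}(G)=\Phi_a[\tau-5w]\,\Psi_{a,G}[\tau-4w]\;\delta_{\tau ab},$$
$$\delta^+_{\tau ab}(G)=\delta_{\tau ab}\;\Phi_b[\tau+6w]\,\Psi_{b,G}[\tau+7w],$$

where $G$ may depend on $x_{0:s}$.

*Step 1: the mean of $\delta=\delta_{\tau ab}$.* Let the nearby switch, if there is one, go from label $a'$ to label $b'$ at $\tau'$. There are three cases.

(i) *No switch lies in $(\tau-3w,\tau+6w)$.* Since $a\ne b$, two gates of $\delta$ read $0$. By (Z), $\mathsf L$ vanishes on $\delta$ and on $\delta^\pm$.

(ii) *$\tau-3w<\tau'\le\tau+4w$.* Then $\mathbb E_\ell[\delta\mid x_{0:\tau-3w}]=\mathbf 1_{\tau ab}$. Indeed, the right gates read $\mathbf 1\{b'=b\}$, so suppose $b'=b$. If $\tau'\le\tau-2$, the locator has conditional mean $0$. Otherwise the left gates read $\mathbf 1\{a'=a\}$, and when $a'=a$ the locator has conditional mean $\mathbf 1\{\tau'=\tau\}$.

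(iii) *$\tau+4w<\tau'<\tau+6w$.* The product of the left gates and the locator has conditional mean $0$, whether or not $a'=a$. Let $Y$ be a function of the frames from time $\tau+4w$ on, with $\mathbb E_\ell[|Y|\mid x_{\tau+3w}]\le1$. The conditional mean of $Y$ times the right gates, given $x_{\tau+1}$, has oscillation at most $8\rho^{3w-1}$. Hence

$$\big|\mathbb E_\ell[\delta Y\mid x_{0:\tau-3w}]\big|\le C\rho^w.\tag{5}$$

*Step 2: the linearization of $\delta^\pm$.* We claim that

$$\mathsf L\delta^-_{\tau ab}(G)=\mathbf 1_{\tau ab}\langle G,h_\tau\rangle+\text{remainder},\qquad\mathsf L\delta^+_{\tau ab}(G)=\mathbf 1_{\tau ab}\langle G,h_{\tau+1}\rangle+\text{remainder}.\tag{6}$$

Each remainder is a sum of boundary terms in $(\tau+4w,\tau+6w)$, of total size at most $C\rho^w\|G\|_\infty$.

Case (i) is settled. In cases (ii) and (iii), the added gate and probe lie in a single segment. If its label is theirs, the probe reads $0$; otherwise the gate does. By (Z), only the $h_i$ in that factor's block contribute.

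For $\delta^-$, these steps precede $\delta$, so we may replace $\delta$ by its conditional mean. Case (ii) gives the main term by (3). In case (iii), (5) with $Y=1$ gives a linear form in $h_{\tau'}$ bounded by $C\rho^w\|G\|_\infty\|h_{\tau'}\|_1$.

For $\delta^+$ in case (ii), two gates read $0$ unless $b'=b$. If $b'=b$, the probe gives the constant $\langle G,h_{\tau'+1}\rangle$ by (3), the added gate reads $1$, and the mean of $\delta$ remains. In case (iii), apply (5) with $Y$ proportional to the added gate times the probe times $h_i$. This gives a linear form in $h_{\tau'+1}$ with the same bound as before.

These bounds hold for all $L^1$ arguments. The linear forms therefore have kernels bounded by $C\rho^w\|G\|_\infty$, which proves (6).

*Step 3: the linearization of $e\,\delta$.* Let $|e|\le1$ depend on $x_{0:s}$. By Step 1, $\mathbb E_\ell[e\delta\mid x_{0:s}]$ equals $e\mathbf 1_{\tau ab}$ plus a remainder of the same kind.

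In cases (ii) and (iii), use the last expression of (4). The perturbation is constant on each side of the switch, so the first-order part is

$$\sum_{\tau-3w<\tau'<\tau+6w}\ \sum_{a'\ne b'}\mathbf 1_{\tau'a'b'}\big(\langle G^-_{\tau'a'b'},h_{\tau'}\rangle+\langle G^+_{\tau'a'b'},h_{\tau'+1}\rangle\big).$$

The kernels are bounded by $C$. They are computed from the pattern $(\tau',a',b')$ and $x_{0:s-1}$, so they do not depend on $\theta$.

Cancel this part by subtracting all the statistics $\delta^\pm_{\tau'a'b'}(G^\pm_{\tau'a'b'})$. Their blocks lie in $[\tau-8w,\tau+14w]$, so Steps 1 and 2 apply to them with the same $s$. Their remainders lie in $(\tau+w,\tau+12w)$.

Summing Steps 2 and 3 over $a,b$ and applying Lemma 4 gives the stated relation, with total size at most $C\rho^w$. Since $C$ is polynomial in $BKw/\Delta$ and $\rho^w\le e^{-w/B}$, this is at most $1/2$ for $w$ as stated. ∎

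Fix $w$, polynomial in $BK/\Delta$, satisfying Lemmas 2 and 5.

To **expand** a boundary term at $\tau$, apply Lemma 5 to it and then repeatedly to the new terms. After $i$ rounds, these have relative size at most $2^{-i}$. They lie within $12wi$ to the right of $\tau$, where $\beta\le2^{i/2}\beta_\tau$. Both the statistics and the errors thus sum geometrically. The process ends because positions increase. So a boundary term of size at most $C$ is $\approx_\tau$ a statistic bounded by $C$. The same bounds hold if some terms are left unexpanded.

**Lemma 6 (Labels).** Let $20w\le t\le T-20w$.

(a) If $|\varphi|\le1$ is a function of $x_{0:t+w}$ and $a\in\mathcal A$, then $\varphi\,\mathbf 1\{\ell_t=a\}\approx_tY$ for a statistic $|Y|\le C$.

(b) If $t+30w\le t'\le T-20w$, there is a statistic $|\Xi|\le C$ with
$$\big|\mathbb E\,\Xi-\mathbf 1\{\ell_t\ne\ell_{t'}\}\big|\le C(\beta_t+\beta_{t'}).$$

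*Proof.* (a) Put $z_i=\Phi_a[t+iw]$ and
$$M=z_1z_2+z_1z_3+z_2z_3-2z_1z_2z_3 .$$
Replacing each $z_i$ by $1-z_i$ turns $M$ into $1-M$.

Let $t$ be regular, and linearize at $s=t-9w$. If no switch lies in $[t,t+4w)$, then $M-\mathbf 1\{\ell_t=a\}$ is a combination of products with two factors reading $0$. By (Z), its product with $\varphi$ has zero linearization. If a switch does lie there, the last expression of (4) is a boundary term. Thus

$$\varphi\,\mathbf 1\{\ell_t=a\}\approx_t\varphi M+\sum_{t\le\tau<t+4w}F_\tau,\tag{7}$$

with total size at most $C$. Expand the $F_\tau$.

(b) Take $\varphi=1$ in (7), and apply Lemma 5 only to terms at positions $\tau\le t'-24w$. This gives
$$\Big|\mathbf 1\{\ell_t=a\}-\mathbb EX-\sum_\tau\mathbb EF_\tau\Big|\le C\beta_t .$$
Here $|X|\le C$ is a statistic of $x_{0:t'-10w}$. The remaining terms lie in $(t'-24w,t'-12w)$ and have total size at most $C$.

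Multiply by $\mathbf 1\{\ell_{t'}=a\}$. Part (a) gives $Y\approx_{t'}\mathbf 1\{\ell_{t'}=a\}$, so $\mathbf 1\{\ell_{t'}=a\}\,\mathbb EX$ is within $C\beta_{t'}$ of $\mathbb E[XY]$.

If $t'$ is regular, then $F_\tau\mathbf 1\{\ell_{t'}=a\}=F_\tau\mathbf 1\{\ell_{\tau+1}=a\}$. This is a boundary term, and we expand it with error at most $C\beta_{t'}$. Finally, sum over $a$ and subtract from $1$. ∎

### 7.3 Detection of Other Kernels

**Lemma 7 (Penalty).** There are $m\ge200w$ and $C_1\ge1$, both at most $C$, with the following property. For $T\ge m$ there is a functional $W$ of the law of the video, linear under mixtures, whose value at $P_{x_0,\theta}$ satisfies
$$\frac1{C_1}\sum_td_t^2-C_1N\ \le\ W\ \le\ CU .$$

*Proof.* Put $n=4w+8$ and let $1\le s\le T-n$. Divide steps $s+1,\dots,s+n$ into blocks of lengths $w,w,8,w,w$. On each block, write $p$ for the product of the kernels $\theta_i$ along a path.

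For the four long blocks, $i=1,\dots,4$, put
$$\phi^i_a(x)=\int(\Phi_a\,p)(x,y_1,\dots,y_{w-1},x)\,dy_{1:w-1}.$$

For a kernel $k$, write $k_\circ=k(x,y)k(y,z)k(z,x)$, and write $k_\circ'$ for the same product at $(x',y',z')$. On the middle block put

$$H_a(x)=\int\Big[\frac{p(x,y,z,x,y,z,x,x',x)}{a_\circ^2}-\frac{2\,p(x,y,z,x,x',y',z',x',x)}{a_\circ a'_\circ}+\frac{p(x,x',y',z',x',y',z',x',x)}{(a_\circ')^2}\Big],$$

integrating over $y,z,x',y',z'$. With $\nu_s\in[1/B,B]$ the density of $x_s$, define

$$W_s=\int\nu_s(x)\sum_a\big(\phi^1_a\phi^2_aH_a\phi^3_a\phi^4_a\big)(x)\,dx,\qquad W=\sum_sW_s .$$

*Linearity.* $W_s$ is the integral of the joint density of $x_{s:s+n}$ against a fixed signed measure of total variation at most $C$. In any model this density is continuous, by dominated convergence. Since $\mu$ has full support, the law of the video determines it at every point. So $W_s$ is a functional of that law, and it is linear under mixtures by Fubini's theorem. All the $\phi_a^i$, $H_a$ and $W_s$ are bounded by $C$.

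*Blocks with a constant kernel $u$.* Put $R_a=u_\circ/a_\circ$. Then
$$H_a(x)=\int u(x,x')u(x',x)\big(R_a(x,y,z)-R_a(x',y',z')\big)^2 .$$
Hence $H_a(x)\ge B^{-2}\operatorname{Var}R_a$, where the variance is under $\mu^{\otimes3}$, and

$$\int H_a\le2B^2\operatorname{Var}R_a\le C\|u-a\|_2^2.\tag{8}$$

For a lower bound, let $h=\log(u/a)$. The logarithmic mean $(u-a)/h$, defined as $a$ where $h=0$, lies in $[1/B,B]$. Normalizing its rows gives $k\in\mathcal K_{B^2}$ with $\int k(y,z)h(y,z)\,dz=0$.

Lemma 3 with $G=h$ gives $\|h\|_2^2\le C\|h\|_2(\operatorname{Var}\bar h)^{1/2}$. Moreover $\bar h=\int\log R_a\,dx$, $R_a\ge B^{-6}$ and $|u-a|\le B|h|$. Therefore $\operatorname{Var}\bar h\le B^{12}\operatorname{Var}R_a$, and

$$H_a(x)\ge\|u-a\|_2^2/C\quad\text{for all }x.\tag{9}$$

Let $u$ have label $b$, and put $d=\|u-b\|_2$. For $a\ne b$, the integral $\phi_a(x)$ would vanish if $u$ were replaced by $b$. Replacing one step at a time gives
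$$|\phi_a(x)|\le C\Big(d+\int|u-b|(x,y)\,dy+\int|u-b|(y,x)\,dy\Big).$$
Consequently,

$$\int\phi_a^2\le Cd^2\qquad(a\ne b).\tag{10}$$

*Windows without a switch.* The four $\phi_a^i$ coincide. Since $\sum_a\Phi_a=1$, we have $\sum_a\phi_a\ge1/B$, and so $\sum_a\phi_a^4\ge B^{-4}K^{-3}$. By (9), $W_s\ge d^2/C$.

*Windows without an unclean switch.* Such a window has at most one switch. We claim that

$$|W_s|\le C\,(d_{s+1}^2+d_{s+n}^2).\tag{11}$$

If the middle block has a constant kernel, one pair of long blocks shares it. Use (8) when $a$ is its label, and (10) otherwise. If the switch is inside the middle block, the two pairs have different labels, so (10) applies to one of them for each $a$.

*Summation.* At most $nN$ windows contain an unclean switch. Together with (11), this gives $W\le CU$.

A segment of length $q\ge m$ and deviation $d$ contains at least $q-n$ windows and shares at most $2n$ with its neighbors. Its contribution from windows without unclean switches is at least
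$$(q-n)d^2/C-2nCd^2 .$$
This is at least $qd^2/(2C)$ once $m\ge2n+4nC^2$. These constants do not depend on $m$, so we fix such an $m\ge200w$.

Every shorter segment borders at least one switch, and only unclean ones. These segments have total length at most $2mN$, and the windows inside them contribute nonnegatively. Since $d_t\le B$, the lower bound follows. ∎

### 7.4 Proof of the Counting Certificate

For $20w\le t\le T-20w-r$, let $\Xi_t$ be the statistic of Lemma 6(b) with $t'=t+r$. Let $V$ count the $t$ in this range with $\ell_t\ne\ell_{t+r}$. Then
$$\Big|\sum_t\mathbb E\,\Xi_t-V\Big|\le C_2U,$$
with $C_2$ independent of $r$. Define

$$\Lambda=\frac1r\sum_t\mathbb E\,\Xi_t-\frac{W}{8C_1},\qquad r=\big\lceil\max(4m,\,16C_1^2C_2)\big\rceil,\qquad L_0=r+20w+1 .$$

*Upper bound.* Assign each $t$ counted by $V$ to the first label-changing switch $\tau\ge t$. Every switch receives at most $r$ times. Call it *light* if it receives at most $m$. We have three facts.

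- A switch that keeps the label receives nothing, so it is light.
- A switch bordering a first or last segment shorter than $m$ is light.
- An interior segment shorter than $m$ has a light switch at one end. Either one end keeps the label, or the later end receives only times in that segment.

Every unclean switch is therefore light or consecutive to a light switch. So at least $N/3$ switches are light, and
$$\frac Vr\le S-\frac{r-m}{3r}N\le S-\frac N4 .$$
By Lemma 7,
$$\Lambda\le S-\frac N8-\frac{\sum_td_t^2}{8C_1^2}+\frac{C_2U}r\le S-\frac U{16C_1^2}.$$

*Lower bound.* Each $L_0$-clean switch $\tau$ contributes the $r$ times $\tau-r+1,\dots,\tau$ to $V$, and these sets are disjoint. Hence $V/r\ge S-N_{L_0}$. Since $U\le U_{L_0}$ and $W\le CU$, we get $\Lambda\ge S-CU_{L_0}$.

All parameters are polynomial in $BK/\Delta$. This proves Lemma 1. ∎

### 7.5 Proof of Identifiability of Latent Action Variables

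**Lemma 8 (Linear Independence).** For each $x_0$, the laws $P_{x_0,\sigma}$ are linearly independent as $\sigma$ ranges over the sequences in $\mathcal A^T$ whose segments all have length at least $m$.

*Proof.* Suppose there is a nontrivial relation. Encode each sequence backwards as

(last action, last switch time, previous action, previous switch time, …, first action, 0).

Order $\mathcal A$, and let $\sigma^*$ be the lexicographically largest sequence with a nonzero coefficient. Put
$$f=\Phi_{\sigma^*_T}[T-w]\prod_{(\tau,a,b)}\Phi_a[\tau-2w]\,\psi_{ab}(\tau),$$
where the product is over the switches of $\sigma^*$, from $a$ to $b$ at $\tau$. Integrating from the right shows that $f$ has mean $1$ under $\sigma^*$.

Let $\sigma\ne\sigma^*$ have a nonzero coefficient, and consider the first entry at which their codes differ.

If it is an action, the corresponding gate lies in that segment of $\sigma$ and reads $0$.

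If it is a time, the entry of $\sigma$ is smaller than the entry $\tau$ of $\sigma^*$. Then $\sigma$ uses $b$ at step $\tau$, so $\psi_{ab}(\tau)$ has conditional mean $0$. The product of all later factors has conditional mean $1$.

In both cases $f$ has mean $0$ under $\sigma$. The coefficient of $\sigma^*$ is therefore zero, a contradiction. ∎

**Proof of Theorem 1.** Under $P$ both defects vanish, so (2) gives $\Lambda(P)=\mathbb E_PS$. Under $Q$, put $\theta_t=k_{\hat c_t}$. Since $\Lambda(Q)=\Lambda(P)$, averaging (2) gives

$$\mathbb E_QS(\hat c)\ \ge\ \mathbb E_QS(\theta)\ \ge\ \mathbb E_PS+\mathbb E_QU_m/C_0 .$$

If equality holds in the theorem, then almost surely $S(\hat c)=S(\theta)$ and $U_m=0$. The first identity says that $\hat c$ and $\theta$ have the same switches. By continuity and full support, $d_t=0$ means $\theta_t\in\mathcal A$. Also, all segments have length at least $m$.

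Given $x_0$, both models are thus mixtures of the laws in Lemma 8. The mixtures agree for almost every $x_0$, so their weights agree. Hence the joint laws of the video and the kernels agree. ∎

**Proof of Corollary 1.** The true model is feasible, so every minimizer attains equality in Theorem 1. Repeat the last paragraph of that proof conditionally on $x_0$ and the transcript. This is valid because the transcript is a function of the actions. It shows that $(x_{0:T},\theta,\hat A)$ has the law of $(x_{0:T},c,A)$.

In particular, $\hat A$ almost surely lists the true categories of the segments of $\theta$, with one entry per segment. The sequence $\hat y(\hat c_t)$ is constant on each of these segments and collapses to $\hat A$. No two segments can merge in the collapse, so $\hat y(\hat c_t)=y(\theta_t)$ for every $t$. ∎

**Proof of Theorem 2.** Carry out the construction with $w\ge j$. The bounds on $\Xi_t$ and on the signed measures defining $W_s$ give $|\Lambda(P)-\Lambda(Q)|\le CT\varepsilon$. Average the left side of (2) under $P$ and the right side under $Q$. This gives
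$$\mathbb E_QU_m\le C\,(\mathbb E_PU_{L_0}+\gamma+T\varepsilon).$$
By Lemma 6(a), for each $a$ and each $|\varphi|\le1$ depending on $x_{0:t+j}$,
$$\big|\mathbb E_P[\varphi\mathbf 1\{\ell_t=a\}]-\mathbb E_Q[\varphi\mathbf 1\{\ell_t=a\}]\big|\le C\,(\mathbb E_P\beta_t+\mathbb E_Q\beta_t+\varepsilon).$$
Take the supremum over $\varphi$ and sum over $a$ and $t$. Then use $\sum_t\beta_t\le CU_m$ and $U_m\le U_{L_0}$. ∎

## 8. Discussion of the Identification Results

### 8.1 Scope of the Assumptions

A1 covers positive transitions between finitely many visual tokens, and positive continuous densities on a compact feature space. It also covers bounded continuous drifts with additive Laplace, logistic or Student noise. It does not cover Gaussian location shifts on all of $\mathbb R^d$. The bounds depend on the dimension only through $B$ and $\Delta$. Visual memory is first order, and, as in [1], frames do not feed back into the actions.

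### 8.2 Necessity of the Assumptions

**Proposition 1.**

(a) Under A1–A3, Theorem 1 fails if $S$ is replaced by $\sum_t\|\theta_{t+1}-\theta_t\|^p$, for any norm and any $p\ge1$.

(b) For $B=K=2$, no duration threshold below $1/(4\Delta)$ suffices.

(c) No positive bound on the average switching rate can replace A3.

(d) With a continuum of true actions, exact identification can fail at every minimum duration.

(e) The learned kernels cannot be left entirely unrestricted.

*Proof.* In these examples $x_0$ is independent of the true actions.

(a) Let $P$ switch from $a$ to $b$ at $\tau$ or $\tau+1$ with equal probability. Let $Q$ use $a$ up to step $\tau$, then $(a+b)/2$ for one step, then $b$. The laws of the video agree, and the penalty of $Q$ is $2^{1-p}$ times that of $P$.

(b) Let $\mu$ be uniform on $\{\pm1\}$, and put $k_\eta(x,y)=1+\eta y$ for $|\eta|\le1/2$. Let $P$ use $k_{\Delta/2}$ for $L$ steps and then $k_{-\Delta/2}$ for $L$ steps. Independently at each step, let $Q$ use $k_{\pm1/2}$ with the true sign with probability $\Delta$, and $k_0$ otherwise. The laws agree. If $L<1/(4\Delta)$, then $\mathbb E_QS\le4L\Delta<1=\mathbb E_PS$.

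(c) Let the true actions be independent, equal to $b$ with a small probability $\eta$ and to $a$ otherwise. The switching rate is below $2\eta$. The constant kernel $(1-\eta)a+\eta b$ gives the same law with no switches.

(d) With the kernels of (b), use two segments of length $L$. Draw their parameters independently and uniformly from $[1/4,1/2]$ and $[-1/2,-1/4]$. The law of the video depends only on the first $L$ moments of each parameter. Gaussian quadrature gives finitely supported laws with the same moments. Both models have exactly one switch, but their action laws differ.

(e) If $\mu$ has no atoms, the frames are almost surely distinct. Let the learned action be the entire video, with a deterministic kernel that sends each frame to the next. This reproduces the law with no switches. ∎

## References

[1] J. Huang, R. Cai, H. Zhu, J. Fang, B. Xu, W. Chen, Z. Li, S. Gao. Hierarchical action learning for weakly-supervised action segmentation. arXiv:2602.24275, 2026.

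[2] P. Földiák. Learning invariance from transformation sequences. *Neural Computation*, 1991.

[3] L. Wiskott, T. Sejnowski. Slow feature analysis: unsupervised learning of invariances. *Neural Computation*, 2002.

[4] D.-A. Huang, L. Fei-Fei, J. C. Niebles. Connectionist temporal modeling for weakly supervised action labeling. *ECCV*, 2016.

[5] A. Richard, H. Kuehne, A. Iqbal, J. Gall. NeuralNetwork-Viterbi: a framework for weakly supervised video learning. *CVPR*, 2018.

[6] A. Xu, W.-S. Zheng. Efficient and effective weakly-supervised action segmentation via action-transition-aware boundary alignment. *CVPR*, 2024.

[7] Y. Hu, S. Schennach. Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 2008.

[8] Y. Hu, M. Shum. Nonparametric identification of dynamic models with unobserved state variables. *Journal of Econometrics*, 2012.

[9] Z. Li et al. Towards identifiability of hierarchical temporal causal representation learning. arXiv:2510.18310, 2025.

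[10] E. Allman, C. Matias, J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 2009.

[11] E. Gassiat, A. Cleynen, S. Robin. Finite state space non parametric hidden Markov models are in general identifiable. arXiv:1306.4657, 2013.

[12] G. Alexandrovich, H. Holzmann, A. Leister. Nonparametric identification and maximum likelihood estimation for hidden Markov models. *Biometrika*, 2016.

[13] C. Balsells-Rodas, Y. Wang, Y. Li. On the identifiability of switching dynamical systems. *ICML*, 2024.

[14] C. Balsells-Rodas, T. Matsui, P. Mediano, Y. Wang, Y. Li. On the identifiability of regime-switching models with multi-lag dependencies. arXiv:2601.03325, 2026.

[15] R. Hulsman, C. Balsells-Rodas, S. Magliacane. Identifiable Markov switching models with instantaneous effects and exponential families. arXiv:2606.02231, 2026.

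[16] X. Song et al. Causal temporal representation learning with nonstationary sparse transition. arXiv:2409.03142, 2024.

[17] D. Klindt et al. Towards nonlinear disentanglement in natural data with temporal sparse coding. *ICLR*, 2021.

[18] E. Candès, C. Fernandez-Granda. Towards a mathematical theory of super-resolution. *Communications on Pure and Applied Mathematics*, 2014.

[19] Y. De Castro, S. Gadat, C. Marteau, C. Maugis. SuperMix: sparse regularization for mixtures. arXiv:1907.10592, 2019.

[20] V. Duval, G. Peyré. Exact support recovery for sparse spikes deconvolution. *Foundations of Computational Mathematics*, 2015.

[21] R. Vandermeulen, C. Scott. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 2019.

[22] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*, 1956.
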